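# An Oracle Bernstein–von Mises Theorem for Softmax-Gated Mixtures with an Unknown Number of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A softmax-gated mixture of experts describes a conditional density as an input-dependent combination of simple regression models, and a Bayesian can treat the number of these models as one more unknown. For a bounded number of experts and a compact parameter space, Bariletto, Nguyen, Ho and Rinaldo (2026) obtained the posterior rate $(\log n/n)^{1/4}$ for over-specified experts, under a second-order identifiability condition that excludes linear experts. We show that not knowing the number $K^\star$ of experts has no asymptotic cost. At every true parameter satisfying a first-order condition, the posterior merges in total variation with the efficient Gaussian limit of the model in which $K^\star$ is known. The density and all parameters are therefore estimated at rate $n^{-1/2}$. Neither the parameters nor the number of experts need be bounded. The conclusion holds for all admissible gate priors if and only if the prior on the number of experts has a finite moment of order $K^\star-1$, and for light-tailed gates no moment is needed. We also prove that maximizing the mean-field evidence lower bound selects $K^\star$ consistently.

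## 1 Introduction

In a mixture-of-experts model (Jacobs et al., 1991), a gating function shares each input among several regression models. The number of experts is rarely known. Too few experts bias the fit, while too many make the model singular and can slow parameter estimation severely. The Bayesian remedy is to put a prior on this number.

Bariletto et al. (2026), henceforth BNHR, analyzed this remedy for the softmax-gated mixture of Gaussian experts (SMoGE). With a compact parameter space and a finitely supported prior on the number of experts, their Theorems 3 and 5 give the rate $\sqrt{\log n/n}$ for the density and $(\log n/n)^{1/4}$ for experts fitted by several components. The latter requires second-order strong identifiability, which fails for linear experts. Their Theorem 6 and Corollary 1 allow any number of experts, but apply only outside an unspecified prior-null set of true parameters. They leave open whether the evidence lower bound (ELBO) selects the number of experts consistently.

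In this paper we determine the limit of the posterior at every regular true parameter. The table compares the conclusions, and Section 3.2 compares the hypotheses in detail.

| | BNHR | This paper |
|---|---|---|
| Parameter space | compact | may be unbounded, with variances near $0$ |
| Identifiability when $K^\star$ is unknown | second order | first order |
| Density rate | $\sqrt{\log n/n}$ | $n^{-1/2}$ |
| Slowest parameter rate | $(\log n/n)^{1/4}$ | $n^{-1/2}$, with efficient Gaussian limit |
| Recovery of $K^\star$ | prior-almost every truth | every regular truth |
| ELBO selection | simulations | proved |

The proof bounds the prior probability that a configuration nearly matches finitely many expectations of the true law. Any such configuration either clusters around the true experts or has so many independent directions of variation that a match is very unlikely. This dichotomy holds uniformly in the number of experts and the size of the gates. Its proof uses the log-concavity of softmax weights.

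**Plan of the article.** Section 2 reviews earlier work and Section 3 sets out the model. Section 4 states the main theorem, Section 5 treats model selection, and Section 6 discusses the results. All proofs are in Appendix A.

## 2 Related literature

Rates for over-specified mixtures are usually derived from an inequality between the Hellinger distance and a parameter loss. Manole and Ho (2022) introduced Voronoi losses for this purpose, Nguyen et al. (2023) adapted them to softmax gating, and BNHR applied them to posteriors. For linear experts on a compact parameter space, Hai et al. (2025) merge the atoms of an over-fitted maximum likelihood estimator. They obtain consistent selection and pointwise parametric rates up to a logarithm.

For mixtures without covariates, Nobile (1994) and Miller (2023) use Doob's theorem to recover the number of components at almost every truth. The closest precedent for our main theorem is Theorem 3.1 of Guha et al. (2021). For Dirichlet weights and a first-order identifiable kernel on a compact parameter set, it gives consistency for the number of components and the rate $\sqrt{\log n/n}$. Consistency of ELBO selection is known for regular models (Zhang and Yang, 2024) and for exponential-family mixtures on compact parameter sets (Wang and Yang, 2024).

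We borrow three ideas. Ruling out large models by comparing prior masses is the strategy of Chambaz and Rousseau (2008) and Rousseau and Mengersen (2011). Controlling a Bayes factor through the prior law of the mean of a summary statistic appears in Marin et al. (2014). Our Lemma 5 uses the algebraic moment argument of Belkin and Sinha (2010).

## 3 Formal setup and identifiability

Let $\lambda$ be the uniform law on $\mathbb X=[-1,1]^d$, and put $\tilde x=(1,x^\top)^\top$. A *configuration* with $k$ experts is a list $G=(\alpha_i,\eta_i)_{i=1}^k$. Here $\alpha_i\in\mathbb R^{d+1}$ is a gate and $\eta_i=(\beta_i,v_i)\in\mathcal B\times(0,\infty)$, where $\mathcal B\subseteq\mathbb R^p$ is Borel. Write $\mathscr G_k$ for the set of these lists. Given a measurable expert function $E:\mathbb X\times\mathcal B\to\mathbb R$, define

$$
w_i(x)=\frac{e^{\alpha_i^\top\tilde x}}{\sum_{l\le k}e^{\alpha_l^\top\tilde x}},\qquad
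\phi_\eta(y\mid x)=\mathcal N(y\mid E(x,\beta),v),\qquad
f_G=\sum_{i\le k}w_i\phi_{\eta_i}.
$$

Let $P_G$ be the law with density $f_G$ with respect to $\lambda\otimes dy$.

The data $\mathcal D_n=(X_i,Y_i)_{i=1}^n$ are i.i.d. from $P^\star=P_{G^\star}$, whose density is $f^\star$. The configuration $G^\star$ has $K^\star$ experts with pairwise distinct $\eta_j^\star$. A common translation of the gates leaves the model unchanged, so we take $\alpha^\star_{K^\star}=0$.

The prior $\Pi$ draws the number of experts $\kappa$ from a law $\pi$ on $\mathbb N$. Given $\kappa=k$, it draws $\alpha_i\sim h_\alpha$ and $\eta_i\sim h_\eta$, all independently, where $h_\alpha,h_\eta$ are Lebesgue densities. This conditional law is denoted by $\Pi_k$.

### 3.1 Losses for density and parameter estimation

For densities we use $d_H^2(P_G,P^\star)=\int(\sqrt{f_G}-\sqrt{f^\star})^2$. For $G\in\mathscr G_{K^\star}$, relabel the experts to minimize $\sum_j|\eta_j-\eta_j^\star|$, breaking ties by a fixed rule, and set

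$$
\vartheta(G)=\big((\alpha_j-\alpha_{K^\star})_{j<K^\star},(\eta_j)_{j\le K^\star}\big)\in\mathbb R^D,\qquad
D=(K^\star-1)(d+1)+K^\star(p+1).
$$

For any other number of experts set $\vartheta(G)=\infty$. Write $\vartheta^\star=\vartheta(G^\star)$. With the gates so normalized, the Voronoi losses $\mathcal L_1$ and $\mathcal L_2$ of BNHR are both $O(|\vartheta-\vartheta^\star|)$ near $\vartheta^\star$.

### 3.2 Basic assumptions and model identifiability

**Assumption 1.** Each $\beta_j^\star$ is interior to $\mathcal B$, and the following hold for each $j$.

- (a) $E$ and $\nabla_\beta E$ are jointly continuous for $\beta$ near $\beta_j^\star$. For every $b\ne0$, $b^\top\nabla_\beta E(x,\beta_j^\star)\ne0$ for almost every $x$.
- (b) Every sequence in $\mathcal B$ has a subsequence along which $E(\cdot,\beta_n)$ converges almost everywhere in $[-\infty,\infty]$.
- (c) If $E(x,\beta_n)\to E(x,\beta_j^\star)$ on a set of positive measure, then $\beta_n\to\beta_j^\star$.

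We call a truth *regular* if it satisfies Assumption 1.

**Example 1.** Let $\mathcal B$ be compact, and let $E$ and $\nabla_\beta E$ be jointly continuous and real-analytic in $x$. A nonzero analytic function vanishes only on a null set. Hence (a)–(c) follow from injectivity of $\beta\mapsto E(\cdot,\beta)$ and linear independence of the coordinates of $\nabla_\beta E(\cdot,\beta_j^\star)$. BNHR assume both properties even when $K^\star$ is known.

**Example 2.** Let $\mathcal B=\mathbb R^p$ and $E(x,\beta)=\varphi(\beta^\top T(x))$, where $T$ is a vector of linearly independent polynomials and $\varphi\in C^1$ has $\varphi'>0$. This covers linear, polynomial, sigmoid and softplus experts. Every truth is then regular. Part (a) is clear. For (b), if $|\beta_n|\to\infty$ and $\beta_n/|\beta_n|\to b$, then $\beta_n^\top T\to\pm\infty$ wherever $b^\top T\ne0$. For (c), the image under $T$ of a set of positive measure spans $\mathbb R^p$.

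**Assumption 2.** We have $\pi(K^\star)>0$, and the following hold.

- (a) $h_\alpha$ is bounded, and $\int\prod_jh_\alpha(\alpha_j^\star+t)\,dt>0$.
- (b) $h_\eta$ is continuous and positive at each $\eta_j^\star$.
- (c) For some $C$ and $\gamma\in(0,1]$, the conditional prior probability given $\beta$ that $v$ lies in an interval $J$ is at most $C|J|^\gamma$.

Gaussian or Cauchy priors on $\alpha,\beta$ with an inverse-gamma prior on $v$ qualify. So do uniform priors on boxes containing the truth in their interior. We will also require **one** of the following:

$$
\text{(M)}\quad\sum_kk^{K^\star-1}\pi(k)<\infty,\qquad\qquad
\text{(L)}\quad\int e^{t|\alpha|}h_\alpha(\alpha)\,d\alpha<\infty\ \text{ for all }t>0.
$$

These hypotheses do not literally contain those of BNHR. For experts that are not analytic in $x$, our almost-everywhere conditions can be stronger than their first-order conditions. Also, their Assumption 6 asks an $\mathcal L_1$-ball of radius $ct$ to have prior mass at least $t$, whereas a bounded density gives mass $O(t^D)$. Their argument needs only a polynomial lower bound, and we compare with their theorems in that reading.

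Two failures of identifiability shape the proof. First, the $2K^\star$ experts $(\alpha_j^\star+t_m,\eta_j^\star)$, with $j\le K^\star$ and $m=1,2$, have density $f^\star$ for all $t_1,t_2$. So an inequality $d_H\gtrsim\mathcal L_2$ cannot hold on all of $\mathscr G_{2K^\star}$. Second, a normal density is a mixture of narrower normal densities, so identifiability is also lost as $k\to\infty$; see Nguyen and Nguyen (2026).

## 4 Density and parameter estimation

Let $\dot\ell$ and $\mathcal I$ be the score and Fisher information for $\vartheta$ at $\vartheta^\star$, in the model with exactly $K^\star$ experts. We prove below that $\mathcal I$ is nonsingular. Put $U_n=\mathcal I^{-1}n^{-1/2}\sum_{i\le n}\dot\ell(X_i,Y_i)$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, together with (M) or (L). Then, in $P^\star$-probability, $\Pi(\kappa=K^\star\mid\mathcal D_n)\to1$ and*

$$
\sup_{A\subseteq\mathbb R^D\ \mathrm{Borel}}\Big|\Pi\big(\sqrt n(\vartheta(G)-\vartheta^\star)\in A\mid\mathcal D_n\big)-\mathcal N_D(U_n,\mathcal I^{-1})(A)\Big|\to0. \tag{1}
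$$

*In particular, for every $M_n\to\infty$,*

$$
\Pi\big(d_H(P_G,P^\star)+|\vartheta(G)-\vartheta^\star|\ge M_n/\sqrt n\mid\mathcal D_n\big)\to0. \tag{2}
$$

The proof is in Appendix A.5. We add three remarks.

(i) *Rates.* By (2), both Voronoi losses, all gates, all variances and all expert functions contract at rate $n^{-1/2}$.

(ii) *Optimality.* By (1), balls of radius $o(n^{-1/2})$ have vanishing posterior mass. The covariance $\mathcal I^{-1}$ is the efficiency bound for a statistician who knows $K^\star$.

(iii) *Other priors.* If $\pi$ has finite support, the product structure can be dropped. It suffices that $((\alpha_i-\alpha_k)_{i<k},(\eta_i)_{i\le k})$ has a bounded, compactly supported density for each $k$, and that the density of $\vartheta$ is continuous and positive at $\vartheta^\star$. This includes priors that fix the last gate at zero.

## 5 Model selection

### 5.1 Model selection via a prior on the number of experts

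Condition (M) cannot be weakened at all.

**Theorem 2.** *Let $K^\star\ge2$, and let Assumptions 1, 2(b) and 2(c) hold. Let $\pi$ be any law with $\pi(K^\star)>0$ that violates (M). Then there is a density $h_\alpha$ satisfying Assumption 2(a) for which $\Pi(\kappa=K^\star\mid\mathcal D_n)\to0$ in $P^\star$-probability.*

Thus, for a given truth, the conclusions of Theorem 1 hold for every gate prior allowed by Assumption 2 if and only if (M) holds.

For light-tailed gates, recovery of $K^\star$ is almost sure and polynomially fast.

**Theorem 3.** *Suppose that Assumptions 1 and 2 and condition (L) hold. Suppose also that $E$ is Lipschitz in $\beta$, uniformly in $x$, and that $\int(|\beta|+v)^{s_0}h_\eta<\infty$ for some $s_0>0$. Then there is $\theta>0$ such that, almost surely,*

$$
\Pi(\kappa\ne K^\star\mid\mathcal D_n)\le n^{-\theta}\quad\text{for all large }n.
$$

Condition (L) and the two added hypotheses follow from the compactness and Lipschitz assumptions of BNHR. In our setting, Theorem 3 therefore removes the exceptional set from their Theorem 6 and supplies a rate, with no restriction on the tail of $\pi$.

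### 5.2 Model selection by variational inference

Consider the procedure in Appendix B of BNHR. The coordinates of $\alpha_i$ and $\beta_i$ have independent Gaussian priors, and $v_i$ has an inverse-gamma prior. The variational family $\mathcal Q_k$ consists of the Gaussian laws with independent coordinates for $(\alpha_i,\beta_i,\log v_i)_{i\le k}$. The optimized ELBO is

$$
\mathcal E_n(k)=\sup_{q\in\mathcal Q_k}\Big\{\mathbb E_q\sum_{i\le n}\log f_G(Y_i\mid X_i)-\mathrm{KL}(q\,\|\,\Pi_k)\Big\}.
$$

**Theorem 4.** *Let $\mathcal B=\mathbb R^p$, let Assumption 1 hold, and let $E$ be Lipschitz in $\beta$, uniformly in $x$. There is $\theta>0$ such that, for every $k\ne K^\star$,*

$$
P^\star\big(\mathcal E_n(k)\le\mathcal E_n(K^\star)-\theta\log n\big)\to1.
$$

*Hence, over any finite set of candidates containing $K^\star$, the ELBO is maximized only at $K^\star$ with probability tending to one.*

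Theorem 3 alone does not give this. A mean-field law cannot spread along the common translation of the gates, which costs $\frac{d+1}2\log n$ when $K^\star\ge2$. We show that larger models pay the same cost.

## 6 Discussion

### 6.1 Implications

Under our assumptions, a prior on the number of experts removes redundant experts before they can slow estimation. The slow rates for linear experts in a fixed over-specified model therefore do not carry over to this posterior. With Gaussian gates, any $\pi$ of full support works. With Poisson or geometric $\pi$, any bounded positive gate density works.

### 6.2 Future directions

Our results, like those of BNHR, are pointwise. Constants depend on $G^\star$, and uniform rates near colliding experts are a different question (Heinrich and Kahn, 2018). We do not compute the best exponent $\theta$. Theorem 4 concerns the global optimum of the ELBO, and does not cover the hard-gated truths in the simulations of BNHR, which lie outside the model.

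# Appendices

## A Proofs

Write $K=K^\star$ and $w_\star=\min_{j,x}w_j^\star(x)>0$. Fix an integer $r$ with $\gamma r\ge8(D+d+1)$, so that $r>K$, and put $B=9\cdot4^d(4r/w_\star)^2$. Constants $c,C$ may depend on $E$, $G^\star$ and the prior, and on other quantities only where indicated. We write $Q\psi=\int\psi\,dQ$. Sections A.1–A.4 use only Assumptions 1 and 2.

We use the standard fact that the functions $y^s\mathcal N(y\mid e,v)$, for distinct triples $(s,e,v)$ with integer $s\ge0$, are linearly independent. By Assumption 1(c), applied to constant sequences, the pairs $(E(x,\beta_j^\star),v_j^\star)$ are distinct for almost every $x$.

### A.1 Configurations whose law is close to the truth

Define the *mass* $m_i$, *profile* $\rho_i$ and *law* $Q_i$ of expert $i$ by

$$
m_i=\int w_i\,d\lambda,\qquad\rho_i=w_i/m_i,\qquad Q_i=\rho_i\phi_{\eta_i}\cdot(\lambda\otimes dy).
$$

Then $P_G=\sum_im_iQ_i$. Each $\rho_i$ is log-concave, since $\log w_i$ is an affine function minus a convex one.

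For $\tau>0$, let $\mathcal C_j=\{i:|\eta_i-\eta_j^\star|\le\tau\}$ and $W_j=\sum_{i\in\mathcal C_j}w_i$. We always take $\tau$ small enough that the defining balls are disjoint. Call $G$ *$\tau$-clustered*, and write $G\in\mathcal K_\tau$, if

- $\sum_j\|W_j-w_j^\star\|_1\le\tau$, and
- for each $j$, the experts in $\mathcal C_j$ with $\sup\rho_i\le B$ have total mass at least $w_\star/2$.

In that case the experts outside $\bigcup_j\mathcal C_j$ have total mass at most $\tau$, and $\|f_G-f^\star\|_1\le C\tau$.

For $\chi\in C_c^\infty(\mathbb R^{d+1};\mathbb R^r)$, call $G$ *$(\chi,\delta)$-spread* if, for each $l\le r$, the experts satisfying

$$
\big|\tfrac12Q_i\partial_y^2\chi-\mathbf e_l\big|_1<\tfrac14 \tag{3}
$$

have total mass greater than $\delta$. Here $\mathbf e_l$ is the $l$th unit vector. These $r$ groups are disjoint, so a spread configuration has at least $r$ experts.

**Lemma 1.** *For every small $\tau>0$ there are a vague neighborhood $\mathcal V$ of $P^\star$, a number $\delta\in(0,1)$ and finitely many functions $\chi$ with the following property. Every configuration $G$ with $P_G\in\mathcal V$, whatever its size, is $\tau$-clustered or is $(\chi,\delta)$-spread for one of these $\chi$.*

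*Proof.* **Overview.** Let $\mathcal M$ be the compact metrizable space of sub-probability measures on $\mathbb X\times\mathbb R$, with the vague topology. Associate with $G$ the probability measure $\Gamma_G=\sum_im_i\delta_{Q_i}$ on $\mathcal M$. Its barycenter is $P_G$. The probability measures on $\mathcal M$ form a compact metrizable space, on which the barycenter map is continuous.

We show that each $\Gamma$ with barycenter $P^\star$ has an open neighborhood in which either all configurations are spread for one pair $(\chi,\delta)$, or all are clustered. This suffices. Finitely many such neighborhoods cover the compact set of these $\Gamma$. The barycenters of the measures outside their union form a compact set that misses $P^\star$, and its complement serves as $\mathcal V$.

Fix such a $\Gamma$, and let $S$ be its support and $V$ the linear span of $S$.

Suppose first that $\dim V\ge r$, and choose linearly independent $R_1,\dots,R_r\in S$. The distributions $\partial_y^2R_l$ are also linearly independent. Indeed, if $t$ is the frequency dual to $y$, then $t^2\sum_lc_l\widehat R_l=0$ forces $\sum_lc_l\widehat R_l=0$ by continuity. So there is $\chi$ with $\frac12R_l\partial_y^2\chi=\mathbf e_l$ for all $l$. The open subsets of $\mathcal M$ defined by (3) then have $\Gamma$-measure greater than some $\delta>0$. This persists near $\Gamma$ by the portmanteau theorem.

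Now suppose that $\dim V<r$, and let $\Gamma_{G_n}\to\Gamma$. We show that $G_n$ is eventually clustered.

**Step 1 – Domination.** On the finite-dimensional space $V$, the vague topology is the usual one. The measures $\int_AQ\,\Gamma(dQ)$, for Borel $A$, span $V$. Indeed, a linear functional that annihilates them vanishes $\Gamma$-almost everywhere, hence on $S$. Each of these measures is at most $P^\star$, so $\|Q\|=\|dQ/dP^\star\|_\infty$ is a finite norm on $V$.

By Auerbach's lemma, $V$ has a basis of unit vectors whose coordinate functionals $\ell_l$ have norm one. Therefore

$$
\int\|Q\|\,d\Gamma\le\sum_l\int|\ell_l(Q)|\,d\Gamma=\sum_l\ell_l\Big(\int\operatorname{sgn}(\ell_l(Q))\,Q\,d\Gamma\Big)\le\dim V<r. \tag{4}
$$

Total mass is a linear functional that is at most one on $S$ and has $\Gamma$-mean one. So every $Q\in S$ is a probability measure.

**Step 2 – Limits of single experts.** Take any sequence of experts $(\rho_n,\eta_n)$ whose laws converge to some $Q\in S$. The convergence is weak, because no mass is lost.

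The compact convex set $A_n=\{\rho_n\ge1/2\}$ satisfies $\int_{A_n}\rho_n\,d\lambda\ge1/2$. Every Hausdorff limit point $A$ of these sets thus has $1/2\le Q(A\times\mathbb R)\le\|Q\|\lambda(A)$. Volume is continuous on compact convex sets, so $\liminf\lambda(A_n)\ge1/(2\|Q\|)$.

Let $x_n$ maximize $\rho_n$. By log-concavity, $\rho_n\ge(\sup\rho_n/2)^{1/2}$ on $(x_n+A_n)/2$, a set of measure $2^{-d}\lambda(A_n)$. Since $\rho_n$ integrates to one,

$$
\limsup_n\,\sup\rho_n\le8\cdot4^d\|Q\|^2. \tag{5}
$$

A profile extended by zero is unimodal on every line, so $\|\rho(\cdot+t)-\rho\|_1\le C|t|\sup\rho$. By the Kolmogorov–Riesz criterion, profiles with a common bound, together with their sub-convex combinations, form a relatively compact subset of $L^1$.

Using Assumption 1(b), every subsequence therefore has a further subsequence along which $\rho_n\to\rho$ in $L^1$, $E(\cdot,\beta_n)\to e$ almost everywhere, and $v_n\to v\in[0,\infty]$. Since $Q$ has mass one, $v<\infty$ and $e$ is finite almost everywhere on $\{\rho>0\}$. Since $Q$ is absolutely continuous, $v>0$. Thus $Q$ has density $\rho(x)\mathcal N(y\mid e(x),v)$.

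**Step 3 – The limits are true experts.** Every $Q\in S$ is a limit as in Step 2, because $\Gamma_{G_n}\to\Gamma$. So the density of an element of $V$ is, for almost every $x$, a finite combination of normal densities in $y$, with uniquely determined coefficients. Sum the coefficients of the normal densities other than $\phi_{\eta_1^\star}(\cdot\mid x),\dots,\phi_{\eta_K^\star}(\cdot\mid x)$, and integrate over $x$. This defines a linear functional on $V$. It is nonnegative on $S$ and zero at the barycenter $P^\star$, so it vanishes on $S$.

Consequently, in Step 2 there is $j$ such that $v=v_j^\star$ and $e=E(\cdot,\beta_j^\star)$ on a set of positive measure. By Assumption 1(c), $\eta_n\to\eta_j^\star$ along that subsequence. Hence, along the whole sequence,

$$
\min_j|\eta_n-\eta_j^\star|\to0. \tag{6}
$$

**Step 4 – Clustering.** Fix $\tau'>0$. By (5) and (6), each $Q\in S$ has an open neighborhood in which every expert satisfies $\min_j|\eta-\eta_j^\star|\le\tau'$ and $\sup\rho\le9\cdot4^d\|Q\|^2$. The union of these neighborhoods has $\Gamma_{G_n}$-measure tending to one, and $\|Q\|$ is bounded on the compact set $S$.

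Let $W_{j,n}$ be the cluster weights of $G_n$. As $\tau'$ is arbitrary, $\|f_{G_n}-\sum_jW_{j,n}\phi_{\eta_j^\star}\|_1\to0$. By the compactness in Step 2, each sequence $(W_{j,n})_n$ is relatively compact in $L^1$. Since $P_{G_n}\to P^\star$, every limit point satisfies $\sum_jW_j\phi_{\eta_j^\star}=f^\star$, which forces $W_j=w_j^\star$. So $W_{j,n}\to w_j^\star$ in $L^1$.

Finally, take the union only over those $Q$ with $\|Q\|\le4r/w_\star$. By (4), it has $\Gamma$-measure at least $1-w_\star/4$. So the experts of $G_n$ with $\sup\rho_i>B$ have total mass at most $w_\star/4+o(1)$. Since $\int w_j^\star\,d\lambda\ge w_\star$, both clustering conditions eventually hold. ∎

### A.2 Local injectivity on clustered configurations

A *test family* is a finite set $\Psi$ of measurable functions of $(x,y)$ bounded by one. Bounded functions are rescaled when placed in a test family. Put

$$
\Delta_\Psi(G)=\max_{\psi\in\Psi}|P_G\psi-P^\star\psi|.
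$$

For $k\ge K$, write $G=(\xi,\zeta)$, where $\xi=((\alpha_j)_{j<K},(\eta_j)_{j\le K})\in\mathbb R^D$ and $\zeta$ collects the other coordinates. For $\mu\in(0,1]$, let $\mathcal H_\mu$ be the set of $G\in\mathcal K_\tau$ such that

$$
j\in\mathcal C_j,\qquad m_j\ge\mu,\qquad\sup\rho_j\le B\qquad\text{for all }j\le K.
$$

Define $\bar w=\sum_{i\ge K}w_i$ and

$$
\tilde w_i=\frac{w_i}{\bar w}=\frac{e^{\alpha_i^\top\tilde x}}{\sum_{l\ge K}e^{\alpha_l^\top\tilde x}},\qquad\tilde m_i=\int\tilde w_i\,d\lambda\ge m_i.
$$

For $i\ge K$ these depend only on $\alpha_K,\dots,\alpha_k$. On $\mathcal H_\mu$ we have $\bar w\ge W_K$, so

$$
\lambda(\bar w<w_\star/2)\le2\tau/w_\star. \tag{7}
$$

**Lemma 2.** *There are a test family $\Psi_0$, a partition of $\mathbb R^{(K-1)(d+1)}$ into congruent cubes, and $\tau_0>0$ such that the following hold for all $\tau\le\tau_0$, $k\ge K$, $\mu\in(0,1]$ and $\epsilon>0$.*

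- *(a) Given $\alpha_K,\dots,\alpha_k$, the gates $(\alpha_j)_{j<K}$ of configurations in $\mathcal H_\mu$ lie in at most $C\mu^{-D}$ cubes.*
- *(b) Given $\zeta$ and a cube, the set of $\xi$ with gates in that cube, $(\xi,\zeta)\in\mathcal H_\mu$ and $\Delta_{\Psi_0}\le\epsilon$ has diameter at most $C\epsilon/\mu$.*
- *(c) As $(\alpha_j)_{j<K}$ moves within a cube, each $m_i$ changes by a factor of at most two.*

For $K=1$, the partition consists of one trivial cube.

*Proof.* **Step 1 – Dual test functions.** Consider the $3K-1$ functions

$$
u_{j0}=\phi_{\eta_j^\star}-f^\star\quad(j<K),\qquad u_{j1}=\partial_e\mathcal N(y\mid e,v),\quad u_{j2}=\partial_v\mathcal N(y\mid e,v)\quad(j\le K),
$$

with the derivatives evaluated at $(E(x,\beta_j^\star),v_j^\star)$. For almost every $x$ they are linearly independent in $y$. Indeed, in a vanishing combination the coefficient of $\phi_{\eta_K^\star}$ shows that the coefficients of the $u_{j0}$ sum to zero, and then all coefficients vanish.

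Let $\mathsf G(x)$ be their Gram matrix in $L^2(dy)$. Put $\omega=\det\mathsf G$ and $\hat u=\operatorname{adj}(\mathsf G)u$. Then $\hat u$ is bounded, $\omega>0$ almost everywhere, and $\int\hat u_au_b\,dy=\omega\mathbf 1\{a=b\}$.

Put $z_{j0}=\tilde x$, $z_{j1}=\nabla_\beta E(x,\beta_j^\star)$ and $z_{j2}=1$. Let $\psi_0=(z_a\hat u_a)_a$, which takes values in $\mathbb R^D$, and let $\Psi_0$ consist of its coordinates.

There is $c_0>0$ such that $\int\rho\,\omega z_az_a^\top d\lambda\succeq c_0I$ for every $a$ and every probability density $\rho\le B$. Otherwise weak-$*$ compactness would give a probability density $\rho$ and a unit vector $b$ with $\int\rho\,\omega(b^\top z_a)^2d\lambda=0$. This is impossible, since $b^\top z_a\ne0$ almost everywhere by Assumption 1(a).

**Step 2 – The Jacobian.** Fix $G=(\xi,\zeta)\in\mathcal H_\mu$, and let $G'=(\xi',\zeta)$, where $|\xi'-\xi|\le\varrho$ and $\tau\le\varrho$. Uniformly in $i,k,x$, we have $w_i'/w_i=1+O(\varrho)$. Hence $\|f_{G'}-f^\star\|_1=O(\varrho)$. The derivatives of $f_{G'}$ in $\alpha_j$, $\beta_j$ and $v_j$ are

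$$
w_j'\tilde x(\phi_{\eta_j'}-f_{G'}),\qquad w_j'\nabla_\beta\phi_{\eta_j'},\qquad w_j'\partial_v\phi_{\eta_j'}.
$$

After division by $m_j$, they differ in $L^1$ from the corresponding $\rho_jz_au_a$ by $o(1)$ as $\varrho\to0$. This is uniform in $G$, because $\rho_j\le B$.

The Jacobian of $\xi'\mapsto P_{G'}\psi_0$ is therefore $(\mathsf A+o(1))\mathsf M$. Here $\mathsf A\succeq c_0I$ is block diagonal with blocks $\int\rho_j\omega z_az_a^\top d\lambda$, and $\mathsf M$ is diagonal with entries $m_j\ge\mu$. Neither depends on $\xi'$. Fixing $\varrho$ small and integrating along a segment gives

$$
|P_{G'}\psi_0-P_G\psi_0|\ge\tfrac12c_0\mu|\xi'-\xi|.
$$

Take cubes of diameter $\varrho/2$ and $\tau_0\le\min\{\varrho/(4K),\,w_\star/(8B)\}$. Any two points of the set in (b) are then within distance $\varrho$. This proves (b), and (c) holds for small $\varrho$.

**Step 3 – Counting cubes.** Since $\rho_j\le B$, we have $\lambda(\rho_j\ge1/2)\ge1/(2B)$. By (7), for $j<K$ the set $\{\mu/2\le\tilde w_j\le2/w_\star\}$ has measure at least $1/(4B)$. Given $\alpha_K,\dots,\alpha_k$, this set depends only on $\alpha_j$.

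Among any $N_0=\lceil8B\rceil$ such sets, two intersect in measure at least $N_0^{-2}$, by Bonferroni's inequality. On that intersection the corresponding gates satisfy $|(\alpha_j-\alpha_j')^\top\tilde x|\le\log(4/(\mu w_\star))$. A bound for an affine function on a set of fixed positive measure bounds its coefficients, so $|\alpha_j-\alpha_j'|\le C/\mu$. The possible values of $\alpha_j$ are thus covered by $N_0$ balls of radius $C/\mu$. This gives (a). ∎

### A.3 Prior mass of near matches

Choose $\bar v>\max_jv_j^\star$ such that the prior probability $p_0$ of $\{v\ge\bar v\}$ is positive. Shrink $\tau_0$ so that $\tau_0<\bar v-\max_jv_j^\star$, $\tau_0\le p_0w_\star/32$, and $h_\eta$ is bounded within distance $\tau_0$ of each $\eta_j^\star$.

For $\delta\in(0,1)$, the *scale* $\mu_\delta(G)$ is the largest $\mu\in\{1,\frac12,\frac14,\dots\}$ with $\sum_{m_i<\mu}m_i<\delta$. With $\mu=\mu_\delta(G)$, every group of experts of total mass at least $\delta$ contains an expert of mass at least $\mu$, and

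$$
\sum_{m_i<2\mu}m_i\ge\delta. \tag{8}
$$

The next lemma shows that small scales are costly.

**Lemma 3.** *Let $\bar m_1,\dots,\bar m_k\ge0$ be deterministic with $\sum_{\bar m_i<4\mu}\bar m_i\ge\delta/2$, and let $I$ be a set of at most $r$ indices. Then*

$$
\Pi_k\Big(\sum_{i\notin I}\bar m_i\mathbf 1\{v_i\ge\bar v\}\le p_0\delta/8\Big)\le C_\delta e^{-c_\delta/\mu}.
$$

*Proof.* We may assume $16r\mu\le\delta$, since otherwise a large $C_\delta$ suffices. The terms with $i\notin I$ and $\bar m_i<4\mu$ are independent, lie in $[0,4\mu]$, and have total mean at least $p_0\delta/4$. The multiplicative Chernoff inequality gives the bound $\exp(-p_0\delta/(128\mu))$. ∎

**Proposition 1.** *Let $\tau\le\tau_0$. The following hold for all $\epsilon>0$.*

*(a) There is a test family $\Psi_\tau\supseteq\Psi_0$, independent of $\epsilon$, such that*

$$
\sup_k\Pi_k(\mathcal K_\tau^c,\ \Delta_{\Psi_\tau}\le\epsilon)\le C_\tau\epsilon^{\gamma r}.
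$$

*(b) We have $\Pi_k(\mathcal K_\tau,\ \Delta_{\Psi_0}\le\epsilon)\le a_k\epsilon^D$, where $a_k\le Ck^{K-1}$ does not depend on $\tau$. Under (L), one can take $a_k\le C/k$.*

*(c) Let $k\ge K$ and $\mu_k=w_\star/(2k)$, and let $F$ be a Borel set invariant under relabelling. Let $F'$ be the set of $\zeta$ for which $\{\xi:(\xi,\zeta)\in F\cap\mathcal H_{\mu_k}\}$ has positive prior probability. Then*

$$
\Pi_k(F\cap\mathcal K_\tau,\ \Delta_{\Psi_0}\le\epsilon)\le Ck^{K+2D}\,\Pi_k(\zeta\in F')\,\epsilon^D.
$$

**Proof of (a).** Constants in this part may depend on $\tau$, and it suffices to treat small $\epsilon$. Take $\mathcal V$, $\delta$ and the functions $\chi$ from Lemma 1.

Let $p_T$ be the probability that an $\mathcal N(0,\bar v)$ variable exceeds $T$ in absolute value. Every normal law with variance at least $\bar v$ gives this event probability at least $p_T$. Also, $P^\star(|Y|>T)=o(p_T)$ as $T\to\infty$. Fix $T$ with $P^\star(|Y|>T)\le p_Tp_0\delta/16$.

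Let $\Psi_\tau$ contain $\Psi_0$, the indicator of $\{|y|>T\}$, the coordinates of each $\chi$, and finitely many functions that define a neighborhood of $P^\star$ inside $\mathcal V$. For small $\epsilon$, a configuration in the event in (a) is spread and satisfies

$$
\sum_im_i\mathbf 1\{v_i\ge\bar v\}\le p_0\delta/8. \tag{9}
$$

Condition on all the gates. This fixes the masses, the profiles and $\mu=\mu_\delta(G)$. For some $\chi$ there are distinct experts $i_1,\dots,i_r$, each of mass at least $\mu$, such that $i_l$ satisfies (3). At most $1/\mu$ experts have such mass, so there are at most $C\mu^{-r}$ choices of $\chi$ and $I=(i_1,\dots,i_r)$. Fix one choice, and condition further on everything except $v_{i_1},\dots,v_{i_r}$.

Let $\Phi_l(v)$ be the value of $Q_{i_l}\chi$ when $v_{i_l}=v$. The heat equation gives $\Phi_l'=\frac12Q_{i_l}\partial_y^2\chi$ and $|\Phi_l''|\le C$. Since $\chi$ has compact support, $|\Phi_l'(v)|\le Cv^{-1/2}$. So (3) confines $v_{i_l}$ to a fixed bounded interval. Cut that interval into boundedly many pieces, on each of which every $\Phi_l'$ varies by at most $1/4$ in $|\cdot|_1$.

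Suppose that two variance vectors $v,v'$ in the same product of pieces both satisfy (3) and $\Delta_{\Psi_\tau}\le\epsilon$. Then

$$
C\epsilon\ge\Big|\sum_lm_{i_l}\big(\Phi_l(v_l)-\Phi_l(v_l')\big)\Big|_1\ge\frac\mu2\sum_l|v_l-v_l'|.
$$

By Assumption 2(c), these requirements have conditional probability at most $C(\epsilon/\mu)^{\gamma r}$.

The variances outside $I$ must also satisfy (9). By (8) and Lemma 3, this has probability at most $Ce^{-c/\mu}$. Given the gates, the total is at most $C\mu^{-r-\gamma r}e^{-c/\mu}\epsilon^{\gamma r}\le C\epsilon^{\gamma r}$.

**Proof of (b).** No configuration with $k<K$ is clustered. Let $k\ge K$ and $\delta=w_\star/2$. A clustered configuration of scale $\mu$ can be relabelled to lie in $\mathcal H_\mu$. By exchangeability, the probability in (b) is at most

$$
k^K\sum_{\mu\in\{1,1/2,\dots\}}\Pi_k\big(\mathcal H_\mu,\ \mu_\delta(G)=\mu,\ \Delta_{\Psi_0}\le\epsilon\big).
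$$

Condition on $\alpha_K,\dots,\alpha_k$. The event in the summand is empty unless $\tilde m_K\ge\mu$. Fix one of the $C\mu^{-D}$ cubes of Lemma 2(a), and let $\bar m_i$ be the masses when $(\alpha_j)_{j<K}$ is its center.

If the event meets this cube, then (8) and Lemma 2(c) give $\sum_{\bar m_i<4\mu}\bar m_i\ge\delta/2$. Experts with $v_i\ge\bar v$ lie in no cluster, so on the event

$$
\sum_{i>K}\bar m_i\mathbf 1\{v_i\ge\bar v\}\le2\tau_0\le p_0\delta/8.
$$

This is a condition on $\zeta$, of conditional probability at most $Ce^{-c/\mu}$ by Lemma 3. Given $\zeta$, Lemma 2(b) confines $\xi$ to a set of prior probability at most $C(\epsilon/\mu)^D$. By Markov's inequality for $\tilde m_K$, for any $s\ge1$ we may take

$$
a_k=Ck^K\,\mathbb E[\tilde m_K^s]\sum_\mu\mu^{-2D-s}e^{-c/\mu}=C_sk^K\,\mathbb E[\tilde m_K^s].
$$

Let $k'=k-K+1\ge k/K$. By symmetry, $\mathbb E\tilde m_K=1/k'$, so $s=1$ gives $a_k\le Ck^{K-1}$.

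Now assume (L), and let $\bar\alpha$ be the average of $\alpha_K,\dots,\alpha_k$. The arithmetic–geometric mean inequality gives $k'\tilde w_K\le\exp(\sqrt{d+1}\,|\alpha_K-\bar\alpha|)$. By Jensen's inequality, each moment of the right side is bounded uniformly in $k$. Taking $s=K+1$ gives $a_k\le C/k$.

**Proof of (c).** Every clustered configuration with $k$ experts can be relabelled to lie in $\mathcal H_{\mu_k}$, which costs a factor $k^K$. Given $\zeta$, Lemma 2(a,b) bounds the conditional probability by $C\mu_k^{-2D}\epsilon^D$. That probability is zero unless $\zeta\in F'$. ∎

### A.4 From prior mass to marginal likelihood

Let $L_n(G)=\prod_{i\le n}(f_G/f^\star)(Y_i\mid X_i)$ and $Z_n(F)=\int_FL_n\,d\Pi$. Under $P^\star$, $Z_n(F)$ is a nonnegative martingale with mean $\Pi(F)$. Define

$$
\Omega_n(\Psi,t)=\Big\{\max_{\psi\in\Psi}\Big|\frac1n\sum_{i\le n}\psi(X_i,Y_i)-P^\star\psi\Big|\le t\Big\}.
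$$

Hoeffding's inequality gives

$$
P^\star(\Omega_n(\Psi,t)^c)\le2|\Psi|e^{-nt^2/2},\qquad P_G^n(\Omega_n(\Psi,t))\le e^{-n\Delta_\Psi(G)^2/8}\quad\text{if }\Delta_\Psi(G)\ge2t. \tag{10}
$$

**Lemma 4.**

*(a) If $\Pi(F,\Delta_\Psi\le\epsilon)\le b\epsilon^s$ for all $\epsilon>0$, then $\mathbb E[Z_n(F)\mathbf 1_{\Omega_n(\Psi,t)}]\le C_sbt^s$ for all $t\ge n^{-1/2}$.*

*(b) If $d_H(P_G,P^\star)\le\epsilon$ on $F$, then $P^\star\big(\min_{m\le n}Z_m(F)<\Pi(F)/2\big)\le4\sqrt n\,\epsilon$.*

*Proof.* In (a), the expectation equals $\int_FP_G^n(\Omega_n(\Psi,t))\,d\Pi$. Split $F$ into the shells $2jt\le\Delta_\Psi<2(j+1)t$. By (10), the integral is at most $b\sum_{j\ge0}(2(j+1)t)^se^{-j^2/2}$.

In (b), $\mathbb E|L_n(G)-1|\le2d_H(P_G^n,P^{\star n})\le2\sqrt n\,\epsilon$ on $F$. Apply Doob's maximal inequality to $|Z_m(F)-\Pi(F)|$. ∎

### A.5 Proof of Theorem 1

**Step 1 – The correct model.** Near $\vartheta^\star$, the density is positive and continuously differentiable in $\vartheta$, with score bounded by $C(1+y^2)$. The Fisher information is therefore continuous, and the model is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). In particular, near $\vartheta^\star$,

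$$
d_H(P_G,P^\star)\le C|\vartheta(G)-\vartheta^\star|. \tag{11}
$$

The Jacobian in Lemma 2 is invertible at $G^\star$. So the coordinates of the score are linearly independent, and $\mathcal I$ is nonsingular.

Near $\vartheta^\star$, the density of $\vartheta=((\alpha_j')_{j<K},(\eta_j)_{j\le K})$ under $\Pi_K$ is

$$
K!\prod_{j\le K}h_\eta(\eta_j)\int h_\alpha(t)\prod_{j<K}h_\alpha(\alpha_j'+t)\,dt.
$$

It is positive at $\vartheta^\star$. It is also continuous there, since $h_\alpha$ is bounded and translation is continuous in $L^1$. Lemma 4(b), applied to a ball of radius $s/\sqrt n$, gives for each $s>0$ and all large $n$

$$
P^\star\big(Z_n(\mathscr G_K)<cs^Dn^{-D/2}\big)\le Cs. \tag{12}
$$

**Step 2 – All other models.** We show that

$$
Z_n(\kappa\ne K)=o_P(n^{-D/2}). \tag{13}
$$

For each fixed $\tau$, Proposition 1(a), Lemma 4(a) and (10) give $Z_n(\mathcal K_\tau^c)=O_P(n^{-\gamma r/2})=o_P(n^{-D/2})$.

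Now let $k>K$ and $G\in\mathcal H_{\mu_k}$. Either $\min_j|\eta_k-\eta_j^\star|\le\tau$, or $m_k\le\tau$. In the second case, (7) and $\tilde w_k\le1$ give $\tilde m_k\le4\tau/w_\star$. The event

$$
\Big\{\min_j|\eta_k-\eta_j^\star|\le\tau\Big\}\cup\{\tilde m_k\le4\tau/w_\star\}
$$

depends only on $\zeta$. For fixed $k$, its prior probability $p_k(\tau)$ tends to zero with $\tau$. By Proposition 1(b,c),

$$
\Pi(\mathcal K_\tau,\ \kappa\ne K,\ \Delta_{\Psi_0}\le\epsilon)\le b(\tau)\epsilon^D,\qquad b(\tau)=\sum_{k>K}\pi(k)\min\{a_k,\,Ck^{K+2D}p_k(\tau)\}.
$$

Either (M) or (L) gives $\sum_k\pi(k)a_k<\infty$. So $b(\tau)\to0$ by dominated convergence. For $u>0$ and $M\ge1$, Lemma 4(a) with $t=M/\sqrt n$ now yields

$$
\limsup_nP^\star\big(n^{D/2}Z_n(\kappa\ne K)>2u\big)\le2|\Psi_0|e^{-M^2/2}+Cb(\tau)M^D/u.
$$

The family $\Psi_0$ does not depend on $\tau$. Letting $\tau\to0$ and then $M\to\infty$ proves (13). With (12), this gives $\Pi(\kappa=K\mid\mathcal D_n)\to1$.

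**Step 3 – The Gaussian limit.** We apply Theorem 10.1 of van der Vaart (1998). It gives total variation convergence to $\mathcal N_D(U_n,\mathcal I^{-1})$ for a parametric model under three conditions:

1. The model is differentiable in quadratic mean at $\vartheta^\star$, with nonsingular information.
2. The prior has a density near $\vartheta^\star$ that is continuous and positive at $\vartheta^\star$.
3. For each $\epsilon>0$, there are uniformly consistent tests of $\vartheta^\star$ against $|\vartheta-\vartheta^\star|\ge\epsilon$.

Step 1 gives the first two. For the third, a clustered $G\in\mathscr G_K$ has exactly one expert in each $\mathcal C_j$. After relabelling, $|\eta_j-\eta_j^\star|\le\tau$ and $\|w_j-w_j^\star\|_1\le\tau$. Since $\log(w_j/w_K)=(\alpha_j-\alpha_K)^\top\tilde x$, this forces $|\vartheta-\vartheta^\star|<\epsilon$ when $\tau$ is small.

No $G\in\mathscr G_K$ is spread, because $r>K$. By Lemma 1, $\Delta_{\Psi_\tau}$ is therefore bounded away from zero on $\{|\vartheta-\vartheta^\star|\ge\epsilon\}$, and (10) supplies the tests.

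Thus (1) holds for the posterior conditioned on $\kappa=K$, and Step 2 removes the conditioning. Finally, (2) follows from (1), (11) and $U_n=O_P(1)$. ∎

For remark (iii), the law of the normalized parameters is dominated by a constant times their law under a Gaussian and inverse-gamma product prior restricted to $\mathcal B$. So (13) carries over. Steps 1 and 3 use the prior only through the density of $\vartheta$.

### A.6 Proof of Theorem 2

**Step 1 – The gate prior.** Put $\ell_m=2^{-m/(d+1)}$. Since (M) fails, there is a strictly increasing integer sequence $g(m)>m$ with

$$
\sum_{2^m\le k<2^{g(m)}}k^{K-1}\pi(k)\ge m. \tag{14}
$$

Draw independently a level $M$ with $\Pr(M=m)=2^{-m}$ for $m\ge1$, a label $J$ uniform on $\{1,\dots,K\}$, and $U$ uniform on $[-1,1]^{d+1}$. Let $h_\alpha$ be the density of

$$
\alpha=\alpha_J^\star+(T_M,0,\dots,0)^\top+\ell_MU.
$$

Choose $T_m$ increasing fast enough for two properties to hold. First, different levels have disjoint supports. Second, in the presence of a gate of level $m$, any $2^{m+1}$ gates of lower level have total softmax weight at most $\ell_{g(m+1)}^2$ at every $x$.

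Each pair $(m,j)$ contributes the density $K^{-1}2^{-d-1}$ on its box, so $h_\alpha\le1$. The first level gives the positivity required in Assumption 2(a).

**Step 2 – Large models have too much prior mass.** For small $\epsilon$, define $m_0$ by $\ell_{g(m_0+1)}<\epsilon\le\ell_{g(m_0)}$. Then $m_0\to\infty$ as $\epsilon\to0$. Let $m_0\le m<g(m_0)$ and $2^m\le k<2^{m+1}$.

Consider the event that $K$ gates have level $m$ and distinct labels, while all the others have lower level. Its $\Pi_k$-probability is

$$
\frac{k!}{(k-K)!}\Big(\frac{2^{-m}}K\Big)^K(1-2^{1-m})^{k-K}\ge c.
$$

Condition on this event, and number these $K$ experts by their labels. Since $\epsilon\le\ell_m$, their normalized parameter is within $C\epsilon$ of $\vartheta^\star$ with probability at least

$$
c(\epsilon/\ell_m)^{(K-1)(d+1)}\epsilon^{K(p+1)}\ge ck^{K-1}\epsilon^D.
$$

The other experts have total weight at most $\ell_{g(m_0+1)}^2<\epsilon^2$, so deleting them changes the law by at most $\sqrt2\,\epsilon$ in Hellinger distance. By (11) and (14),

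$$
\Pi\big(\kappa>K,\ d_H(P_G,P^\star)\le C\epsilon\big)\ge cm_0\epsilon^D.
$$

**Step 3 – Conclusion.** Apply Lemma 4(b) with $\epsilon=s/\sqrt n$, and let $n\to\infty$ and then $s\to0$. This shows that $n^{D/2}Z_n(\kappa>K)\to\infty$ in probability. Proposition 1(a,b) for $k=K$, with Lemma 4(a) and (10), gives $Z_n(\mathscr G_K)=O_P(n^{-D/2})$. The theorem follows. ∎

### A.7 Proof of Theorem 3

We need a quantitative form of the identifiability of normal mixtures.

**Lemma 5.** *For each integer $s$ there are $C,a>0$ with the following property. Let $\Lambda=\sum_{l\le s}c_l\mathcal N(e_l,v_l)$ and $\Lambda'=\sum_{l\le s}c_l'\mathcal N(e_l',v_l')$, with coefficients and variances in $[0,1]$ and means in $[-1,1]$. Then*

$$
c_1\min_l|v_1-v_l'|\le C\|\Lambda-\Lambda'\|_{\mathrm{TV}}^a.
$$

*Proof.* The moments $\mathsf p_j=\int y^j\,d(\Lambda-\Lambda')$ are polynomials in the parameters. By Hilbert's basis theorem, finitely many of them, $\mathsf p_0,\dots,\mathsf p_J$, generate the ideal of all of them. If these vanish, the moment generating functions of $\Lambda$ and $\Lambda'$ agree. The functions $t\mapsto\exp(et+vt^2/2)$ are linearly independent, so then $c_1\min_l|v_1-v_l'|=0$.

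The Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7) states that if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|g|^N\le C|f|$ for some $N,C$. Apply it with $f=\sum_{j\le J}\mathsf p_j^2$ and $g=c_1\min_l|v_1-v_l'|$. By Cauchy–Schwarz, $f\le C\|\Lambda-\Lambda'\|_{\mathrm{TV}}$. ∎

Take $\tau=\tau_0$, and let $N$ be large.

**Step 1 – An extra expert costs a power of $N$.** Let $F=\{\|f_G-f^\star\|_1\le N^{-1/4}\}$ and $k>K$. With $F'$ as in Proposition 1(c), we show that there is $\theta_0>0$, independent of $k$ and $N$, such that

$$
\Pi_k(\zeta\in F')\le CkN^{-\theta_0}. \tag{15}
$$

Take $a$ from Lemma 5 with $s=2K+1$, and put $b=N^{a/16}$. Condition (L) gives $\mathbb E\sup_x(1/\tilde w_k)\le Ck$. So, outside a set of prior probability $C(b^{-s_0}+k/b)$,

$$
|\beta_k|+v_k\le b,\qquad\inf_x\tilde w_k\ge1/b. \tag{16}
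$$

Suppose that $G,G'\in F\cap\mathcal H_{\mu_k}$ satisfy (16) and differ only in $\xi$ and $v_k$. Put

$$
\Sigma_G=(f_G-f^\star)/\bar w=\sum_i\tilde w_i(\phi_{\eta_i}-f^\star).
$$

By (7), both $\bar w$ and $\bar w'$ are at least $w_\star/2$ on a set of measure at least $1/2$. At some $x$ in this set, $\int|\Sigma_G-\Sigma_{G'}|\,dy\le CN^{-1/4}$. Cancelling common terms at this $x$ gives $\Sigma_G-\Sigma_{G'}=\Lambda-\Lambda'$, where

$$
\Lambda=\sum_{i\in\{1,\dots,K,k\}}\tilde w_i\phi_{\eta_i}+f^\star\sum_{j<K}\tilde w_j',
$$

and $\Lambda'$ is defined with $G$ and $G'$ exchanged.

Both are nonnegative combinations of $2K+1$ normal densities. Their coefficients are at most $2/w_\star$, and their means and variances are $O(b)$. The coefficient of $\phi_{\eta_k}$ in $\Lambda$ is at least $1/b$. Divide $y$ by $Cb$, normalize the coefficients, and apply Lemma 5. This gives

$$
\operatorname{dist}\big(v_k,\{v_1',\dots,v_K',v_k',v_1^\star,\dots,v_K^\star\}\big)\le Cb^3N^{-a/4}=C/b.
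$$

Now fix all coordinates of $\zeta$ except $v_k$, and fix one admissible $G'$ if any exists. Every admissible value of $v_k$ then lies in one of $2K+1$ intervals of length $C/b$. By Assumption 2(c), this has conditional probability at most $Cb^{-\gamma}$. This proves (15).

**Step 2 – A bound in expectation.** Put $t=N^{-1/2}\log N$, and choose $\theta_1\in(0,1/4]$ with $\theta_1(K+2D+1)\le\theta_0/2$. Call $G$ *moderate* if $k\le N^{\theta_1}$ and all $|\alpha_i|,|\beta_i|,v_i,1/v_i$ are at most $N^{C_1}$. For large $C_1$, the moment conditions and Assumption 2(c) give $\Pi(k\le N^{\theta_1},\ G\text{ not moderate})\le N^{-D}$.

On moderate configurations of each size, the map $G\mapsto f_G\in L^1$ has a Lipschitz constant polynomial in $N$. With $u=N^{-1/4}$, the moderate densities therefore have a $u/4$-net of cardinality at most $\exp(CN^{\theta_1}\log N)$.

Let $\Psi'$ consist of the indicators of $\{f>f^\star\}$, for $f$ in this net. A moderate $G\notin F$ has $\Delta_{\Psi'}(G)\ge3u/8-u/8=u/4$. Put

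$$
\Omega_N=\Omega_N(\Psi_\tau,t)\cap\Omega_N(\Psi',u/8).
$$

By (10), $P^\star(\Omega_N^c)\le1/N$ for large $N$. The following five sets cover $\{\kappa\ne K\}$.

| Set $A$ | Bound on $\mathbb E[Z_N(A)\mathbf 1_{\Omega_N}]$ | Reason |
|---|---|---|
| $\mathcal K_\tau^c$ | $Ct^{\gamma r}$ | Proposition 1(a), Lemma 4(a) |
| $\mathcal K_\tau$, $k>N^{\theta_1}$ | $CN^{-\theta_1}t^D$ | Proposition 1(b), Lemma 4(a) |
| $k\le N^{\theta_1}$, not moderate | $N^{-D}$ | prior mass |
| moderate, outside $F$ | $e^{-\sqrt N/128}$ | (10) |
| $F\cap\mathcal K_\tau$, $K<k\le N^{\theta_1}$ | $CN^{-\theta_0/2}t^D$ | Proposition 1(c), (15), Lemma 4(a) |

Hence there is $\theta>0$ such that $\mathbb E[Z_N(\kappa\ne K)\mathbf 1_{\Omega_N}]\le N^{-D/2-4\theta}$ for all large $N$.

**Step 3 – Almost sure convergence.** The event $\Omega_N$ depends only on $\mathcal D_N$. The maximal inequality for nonnegative martingales therefore gives

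$$
P^\star\Big(\sup_{n\ge N}Z_n(\kappa\ne K)>N^{-D/2-3\theta}\Big)\le N^{-1}+N^{-\theta}.
$$

Lemma 4(b), for a ball of radius $N^{-1/2-\theta/D}$, gives $\min_{n\le2N}Z_n(\mathscr G_K)\ge cN^{-D/2-\theta}$ except with probability $CN^{-\theta/D}$. Both error probabilities are summable over $N=2^m$. By the Borel–Cantelli lemma, almost surely for all large $n$,

$$
Z_n(\kappa\ne K)\le Cn^{-D/2-3\theta},\qquad Z_n(\mathscr G_K)\ge cn^{-D/2-\theta}. \tag{17}
$$

Their ratio is eventually at most $n^{-\theta}$. ∎

### A.8 Proof of Theorem 4

Subtract the true log-likelihood from every ELBO, so that the objective is $\mathcal E(q)=\mathbb E_q\log L_n-\mathrm{KL}(q\,\|\,\Pi_k)$. Put $Z_{n,k}(F)=\int_FL_n\,d\Pi_k$ and $Z_{n,k}=Z_{n,k}(\mathscr G_k)$. Jensen's inequality gives, for bounded measurable $g$,

$$
\mathcal E(q)+\mathbb E_qg\le\log\int e^gL_n\,d\Pi_k. \tag{18}
$$

Theorem 3 applies with any $\pi$ of full support. So (17) gives $Z_{n,k}\le n^{-D/2-2\theta}$ eventually, for each $k\ne K$. Let $D'=D+d+1$ if $K\ge2$, and $D'=D$ if $K=1$.

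**Step 1 – The correct model.** Let $q\in\mathcal Q_K$ be centered at the truth, with all variances $1/n$. If $K=1$, replace its gate factor by the prior. Then $\mathrm{KL}(q\,\|\,\Pi_K)=\frac{D'}2\log n+O(1)$.

Let $u$ be the displacement from the truth in the $D'$ localized coordinates. By the log-sum inequality,

$$
\mathrm{KL}(P^\star\|P_G)\le\int\sum_jw_j^\star\Big[\log\frac{w_j^\star}{w_j}+\mathrm{KL}(\phi_{\eta_j^\star}\|\phi_{\eta_j})\Big]d\lambda\le C|u|^2e^{C|u|}.
$$

So $V_n=-\mathbb E_q\log L_n$ satisfies $\mathbb EV_n\le C$. Also $\mathbb Ee^{-V_n}\le1$ by Jensen's inequality, so $\mathbb E|V_n|$ is bounded. Therefore

$$
\mathcal E_n(K)\ge-\tfrac{D'}2\log n-O_P(1). \tag{19}
$$

If $K=1$, the theorem follows from (19) and (18) with $g=0$. From now on let $K\ge2$, fix $k\ne K$, and allow constants to depend on $k$.

**Step 2 – A competitive variational law must localize a gate.** Put $t=n^{-1/2}\log n$ and $F=\mathcal K_{\tau_0}\cap\{\Delta_{\Psi_0}\le2t\}$. By Proposition 1(a), Lemma 4(a) and (10),

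$$
\mathbb E\big[Z_{n,k}(F^c)\mathbf 1_{\Omega_n(\Psi_{\tau_0},t)}\big]\le Ct^{\gamma r}+e^{-nt^2/2}.
$$

Since $\gamma r\ge8D'$, with probability tending to one we have $Z_{n,k}(F^c)\le n^{-3D'}$ and $Z_{n,k}\le n^{-D/2-2\theta}$. Work on this event.

Let $q\in\mathcal Q_k$ satisfy $\mathcal E(q)\ge-D'\log n$. Taking $g=3D'(\log n)\mathbf 1_{F^c}$ in (18) gives $3D'q(F^c)\log n\le D'\log n+\log2$. Hence $q(F)\ge1/2$ for large $n$. In particular, no such $q$ exists if $k<K$.

Relabelling preserves $\mathcal Q_k$ and $\mathcal E$, so we may assume $q(F\cap\mathcal H_{\mu_k})\ge1/(2k^K)$. Under $q$, the blocks $\xi$ and $\zeta$ are independent. So, for some $\zeta$, the $\xi$-section of this event has probability at least $1/(2k^K)$ under the marginal law of $\xi$. By Lemma 2, this section is covered by boundedly many sets of diameter $Ct$.

Each coordinate of $\alpha_1$ thus lies in some interval of length $Ct$ with $q$-probability at least $c$. Being Gaussian, it has standard deviation at most $Ct$. Writing $H$ for differential entropy,

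$$
H(q_{\alpha_1})\le(d+1)\log t+C. \tag{20}
$$

**Step 3 – The cost of localization.** Use the coordinates $(\alpha_1,\nu)$, where $\nu=((\alpha_i-\alpha_1)_{i\ge2},(\beta_i,\log v_i)_{i\le k})$. The likelihood depends only on $\nu$. Under $\Pi_k$, the law of $\alpha_1$ given $\nu$ is Gaussian with a fixed nonsingular covariance, so its density is bounded.

Let $\Pi_k^\nu$ be the prior marginal of $\nu$. Factor the prior as $\Pi_k^\nu$ times that conditional density, and factor $q$ as $q_{\alpha_1}q_{\nu\mid\alpha_1}$. Then

$$
\mathcal E(q)\le\mathbb E_{q_{\alpha_1}}\Big[\mathbb E_{q_{\nu\mid\alpha_1}}\log L_n-\mathrm{KL}(q_{\nu\mid\alpha_1}\|\Pi_k^\nu)\Big]+H(q_{\alpha_1})+C.
$$

By Jensen's inequality, the bracket is at most $\log Z_{n,k}$. Together with (20), this shows that, with probability tending to one,

$$
\mathcal E_n(k)\le\max\Big\{-D'\log n,\ -\big(\tfrac{D'}2+2\theta\big)\log n+C\log\log n\Big\}.
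$$

We may assume $\theta\le1/4$. Comparison with (19) completes the proof. ∎
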